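# Strategyproof Least Squares Regression with Optimal Approximation Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much squared error a linear regression procedure must give up so that no data point can improve its own fitted value by misreporting its label. With $n$ points and $k$ coefficients, the best approximation ratio to least squares was known only to lie between $2$ and $n$. We prove that the optimal deterministic ratio is exactly $k+1$. Randomization removes the dependence on dimension: when agents minimize their expected absolute error, the optimal ratio is exactly $2-1/(\lceil k/2\rceil+1)$. The optimal mechanism uses one least squares fit and a random linear correction, and it extends to kernel ridge regression. We also find the exact ratio for unknown asymmetric costs, and we show that deterministic strategyproofness inflates the minimax risk in the Gaussian linear model by an asymptotic factor of $\pi/2$.

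## 1 Introduction

When labels are supplied by the people whom a fitted model will affect, each of them may report whatever pulls the model toward their own preferred value. Procedures that remove this incentive without payments are called *strategyproof*. Their study goes back to median voting (Moulin, 1980), and it was carried into regression by Perote and Perote-Peña (2004) and Dekel et al. (2010).

The cost of strategyproofness is understood when the model is a single constant. There, the optimal ratio to the least squares error is $2$ for deterministic mechanisms and $3/2$ for randomized ones (Feldman and Wilf, 2013), and the statistical version was studied by Caragiannis et al. (2016). For general linear models, the main reference is Chen et al. (2018). They prove a deterministic lower bound of $2$ and observe that least absolute deviations has ratio at most $n$. They ask whether a more efficient strategyproof mechanism exists, and what efficiency is possible when the data are stochastic. Hossain and Shah (2020) later analyzed the equilibria of manipulable estimators.

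To our knowledge, both questions have remained open. In particular, it was not known whether the loss of accuracy must grow with the sample size, with the dimension, or at all. Our goal is to find the exact answers.

Our mechanisms are built on *leverage*, the rate at which an agent's own label moves its fitted value away from the leave-one-out prediction. Weighting absolute errors by the square root of leverage gives a deterministic mechanism with ratio $k+1$. Our main procedure, Random Pinning, instead forces the least squares fit through a random set of reported points. Each agent is pinned just often enough to cancel what it could gain from its leverage, and the ratio is below $2$ in every dimension. We prove matching lower bounds for every $k$. For stochastic data, we show that least absolute deviations is asymptotically minimax among strategyproof estimators under Gaussian noise.

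## 2 Preliminaries

Let $X$ be a public design matrix with $n$ rows and rank $k\ge1$. With $d$ covariates and an intercept, $k=d+1$ when $X$ has full rank. Write $V\subseteq\mathbb R^n$ for the column space of $X$, and $H$ for the orthogonal projection onto $V$. The leverages $h_i=H_{ii}$ sum to $k$. For labels $y\in\mathbb R^n$, the least squares residual is $r=y-Hy$. Norms are Euclidean unless marked otherwise, and sets in subscripts select rows and columns.

### 2.1 Strategyproof Regression

Agent $i$ privately holds the label $y_i$. A *mechanism* is a measurable map from the reported labels, and possibly an independent random seed, to fitted values $f(y)\in V$. It may depend on $X$.

A *cost* is a continuous function $c$ with $c(0)=0$ that strictly increases as its argument moves away from zero in either direction. For $L\ge1$, let $\mathcal C_L$ be the set of $L$-Lipschitz costs satisfying $c(t)\ge|t|$. Thus $\mathcal C_1$ contains only the absolute error, while larger $L$ allows asymmetric and nonlinear costs.

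**Definition 1.** A mechanism is *truthful for $c$* if
$$\mathbb E\,c\big(y_i-f_i(y)\big)\le \mathbb E\,c\big(y_i-f_i(y')\big)$$
for every $i$ and all $y,y'$ that differ only in coordinate $i$. A deterministic mechanism is *strategyproof* if it is truthful for every cost. It is *group strategyproof* if no joint misreport weakly helps every member of a coalition and strictly helps one. A randomized mechanism is *universally strategyproof* if it is strategyproof for every seed.

The *ratio* of a mechanism is the smallest $\rho$ such that $\mathbb E\|y-f(y)\|^2\le\rho\|r\|^2$ for all $y$.

**Least squares.** If $h_i<1$, the fitted value is $(Hy)_i=(1-h_i)\hat y_{-i}+h_iy_i$, where $\hat y_{-i}$ is the leave-one-out prediction. An agent with $h_i>0$ and $r_i\ne0$ therefore gains by exaggerating.

**Least absolute deviations (LAD).** Minimizing $\|y-v\|_1$ over $V$, with suitable tie-breaking, is group strategyproof (Dekel et al., 2010). So are its weighted versions (Chen et al., 2018). Comparing the $\ell_1$ and $\ell_2$ norms bounds the ratio of LAD by $n$.

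**Volume sampling.** Dereziński and Warmuth (2017) interpolate a set $S$ of $k$ points drawn with probability $\det H_{SS}$. They show that this is unbiased for $Hy$ and has ratio at most $k+1$. Their aim is to save labels, but the procedure is also universally strategyproof, since each agent is either fitted exactly or ignored.

**Summary of guarantees.** Table 1 lists the optimal worst-case ratios established below.

| Incentive requirement | Earlier bounds | Optimal ratio |
|---|---|---|
| Deterministic strategyproof | between $2$ and $n$ | $k+1$ |
| Universally strategyproof | at most $k+1$, via volume sampling | $k+1$ |
| Truthful for absolute error | $3/2$ for a constant model | $2-1/(\lceil k/2\rceil+1)$ |
| Truthful for all of $\mathcal C_L$ | at most $k+1$, via volume sampling | $\rho(k,L)<1+L$, see (3) |

*Table 1: Approximation ratios over designs of rank $k$.*

## 3 Method and Algorithm

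### 3.1 Leverage Weighting

Robust regression usually downweights points of high leverage. To approximate the least squares error, we upweight them.

> **Algorithm 1: Leverage-Weighted LAD**
>
> **Data:** design $X$ and reports $y$.
>
> Among the minimizers of $\sum_i\sqrt{h_i}\,|y_i-v_i|$ over $v\in V$, return the one of smallest Euclidean norm.

The minimizers form a nonempty polyhedron, so the output is well defined.

### 3.2 Pinned Least Squares

For a set $S$ with $\det H_{SS}>0$, let $f^S(y)$ minimize $\|y-v\|$ over $v\in V$ subject to $v_S=y_S$. The shortest vector in $V$ that equals $r_S$ on $S$ is $H_{\cdot S}H_{SS}^{-1}r_S$. Hence
$$f^S(y)=Hy+H_{\cdot S}H_{SS}^{-1}r_S,\qquad \|y-f^S(y)\|^2=\|r\|^2+r_S^\top H_{SS}^{-1}r_S. \tag{1}$$
We set $f^\emptyset(y)=Hy$ and take empty determinants to be $1$.

If $i\notin S$, then $f_i^S$ is affine in $y_i$ with slope
$$b_i(S)=h_i-H_{iS}H_{SS}^{-1}H_{Si}=\frac{\det H_{S\cup i,\,S\cup i}}{\det H_{SS}}. \tag{2}$$
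Set $b_i(S)=0$ for $i\in S$. These numbers are the leverages of the subspace $\{v\in V:v_S=0\}$, so they are nonnegative and sum to $k-|S|$.

### 3.3 Our Method: Random Pinning

A lie of size $|t|$ costs a pinned agent at least $|t|$. It saves an unpinned agent at most $L\,b_i(S)|t|$. Sampling agents in proportion to their current leverage balances these effects for all agents at once.

> **Algorithm 2: Random Pinning**
>
> **Parameter:** $L\ge1$. **Data:** design $X$ and reports $y$.
>
> 1. Put $\mu=k/(1+L)$. Draw $F\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ with $\mathbb EF=\mu$.
> 2. Start from $S=\emptyset$. While $|S|<k-F$, add one agent, choosing $i$ with probability $b_i(S)/(k-|S|)$.
> 3. Return $f^S(y)$.

Step 2 is the determinantal sampler of Hough et al. (2006), stopped early. It never looks at the labels. Given an orthonormal basis of $V$, the algorithm takes $O(nk^2)$ arithmetic operations. For a constant model and $L=1$, it is the mechanism of Feldman and Wilf (2013), which mixes the mean equally with a random report. As $L\to\infty$, it becomes volume sampling.

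## 4 Approximation Guarantees

**Theorem 1.** Let $k\ge1$.

(a) On every design of rank $k$, Algorithm 1 is group strategyproof and has ratio at most $k+1$.

(b) There is a design of rank $k$, with an intercept and $n\le k+4$, on which every mechanism that is truthful for $c(t)=t^2$ has ratio at least $k+1$.

Part (b) covers all universally strategyproof mechanisms. It also covers deterministic mechanisms that are truthful only for absolute error, since $|t|$ and $t^2$ rank deterministic outcomes identically.

For the randomized result, let $\mu=k/(1+L)$ and $p=\lfloor\mu\rfloor+1$, and define
$$\rho(k,L)=\frac{(k+1)(2p-\mu)}{p(p+1)}. \tag{3}$$

**Theorem 2.** Let $k\ge1$ and $L\ge1$.

(a) On every design of rank $k$, Algorithm 2 is truthful for every cost in $\mathcal C_L$. It satisfies $\mathbb Ef(y)=Hy$ and has ratio at most $\rho(k,L)<1+L$.

(b) On the design of Theorem 1(b), every mechanism that is truthful for every cost in $\mathcal C_L$ has ratio at least $\rho(k,L)$.

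**Remark 1.** Substituting $L=1$ gives $\rho(k,1)=2-1/(\lceil k/2\rceil+1)$. Also, $\rho(k,L)\to1+L$ as $k\to\infty$, and $\rho(k,L)\to k+1$ as $L\to\infty$. The lower bounds assume no continuity, anonymity or equivariance.

We next turn to stochastic labels $y=\theta+\varepsilon$, where $\theta\in V$ and $\varepsilon\sim N(0,\sigma^2I)$. The unrestricted minimax risk is $k\sigma^2$. Define
$$R^*=\inf_f\sup_{\theta\in V}\mathbb E\|f(y)-\theta\|^2,\qquad \kappa=\max_{B:\,\det H_{BB}>0}\|H_{BB}\|_{\rm op}\le k\max_ih_i,$$
where the infimum is over universally strategyproof mechanisms.

**Theorem 3.** For every design,
$$R^*\ge\frac\pi2\cdot\frac{k\sigma^2}{(1+\sqrt\kappa)^2}.$$
If $k$ is fixed and $\max_ih_i=O(n^{-\gamma})$ for some $\gamma>0$, then $R^*\to\frac\pi2k\sigma^2$ as $n\to\infty$, and LAD attains this limit.

### 4.1 Proof Overview

We describe the main steps here and give complete proofs in the appendices.

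For Algorithm 1, column $i$ of $H$ has norm $\sqrt{h_i}$. The weighted objective therefore bounds the distance from any fit to $Hy$, and its value at $Hy$ is at most $\sqrt k\|r\|$.

For Algorithm 2, identities for principal minors give
$$\mathbb P(i\in S)=\frac{L\,h_i}{1+L},\qquad \mathbb E\,b_i(S)=\frac{h_i}{1+L}, \tag{4}$$
which is the balance needed for truthfulness. They also show that leaving $F$ dimensions free costs a factor of at most $(k+1)/(F+1)$.

For the lower bounds, we construct a design in which $k+1$ groups must divide a fixed total residual. Least squares divides it equally. We average over translations and scales, so that the other groups' labels reveal almost nothing about the size of the total. Truthfulness then constrains the distribution of the shares. Under squared cost, the shares must be as concentrated in mean square as if one group bore everything. Under absolute cost, they can be spread over only about half of the groups.

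For Theorem 3, a strategyproof fitted value responds to its own label only where it interpolates that label. An accurate estimator interpolates mostly points with small noise. It must therefore correlate with $\operatorname{sign}(\varepsilon)$ as strongly as LAD does.

## 5 Examples

**The corners of a square.** Fit a plane to labels at the four corners of a square, so that $k=3$. Let $s$ be the alternating sum of the labels around the square. Pinning $m$ corners gives squared error $s^2/(4-m)$.

With $L=1$, Algorithm 2 pins one or two corners with equal probability. Each agent is pinned with probability $3/8$, and $\mathbb E\,b_i(S)=\frac12\cdot\frac34\cdot\frac23+\frac12\cdot\frac12\cdot\frac12=\frac38$. The ratio is $\frac12(\frac43+2)=\frac53$. This is the design of Theorem 1(b), so no deterministic strategyproof mechanism has ratio below $4$.

**Kernel ridge regression.** Consider the objective $\sum_i(y_i-g(x_i))^2+\lambda\|g\|^2$ in any reproducing kernel Hilbert space, with $\lambda>0$. Its minimizer lies in the span of the kernel sections at the $x_i$. In an orthonormal basis of that span, the objective is $\|y-\Phi\beta\|^2+\|0-\sqrt\lambda\beta\|^2$.

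This is least squares with additional dummy agents who always report zero. Algorithm 2 with $L=1$ is therefore truthful for absolute error, and its expected objective is at most twice the minimum, for every kernel.

## 6 Discussion and Limitations

We have determined the optimal approximation ratios for strategyproof least squares. The deterministic ratio is linear in the number of coefficients and does not depend on the sample size. Truthfulness in expectation for absolute error costs less than a factor of two.

Our model assumes public covariates and one label per agent, and the ratios are worst cases over designs. The incentive guarantee for Random Pinning concerns individual agents who report before the pinned set is revealed. Its added variance can be comparable to $\|r\|^2$, so it is not a consistent estimator in general.

Theorem 3 is shown to be sharp only in fixed dimension, and it does not cover mechanisms that are truthful only in expectation. We also do not know whether a dimension-free ratio is possible for general convex hypothesis classes.

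## Appendix A. Proofs of the Approximation Guarantees

### A.1 Complete Proof of Theorem 1

**The hard design.** Let $N=k+1$ and choose nonzero integers $a_1,\dots,a_N$ that sum to zero. If $N$ is even, take all of them to be $\pm1$. If $N$ is odd, take $a_N=2$ and the others $\pm1$. Form $N$ groups of agents, with $a_j^2$ agents in group $j$, so that $n\le k+4$.

Let $V$ consist of the vectors that are constant on groups and whose group values satisfy $\sum_ja_jv_{(j)}=0$. It has dimension $k$ and contains the all-ones vector, so it is the column space of a design with an intercept.

Write $c_L(t)=\max(Lt,-t)$. The following lemma is proved in Section A.3.

**Lemma A.1.** Let $f$ have ratio $\rho<\infty$ on the hard design. Suppose either that $c(t)=t^2$ and $f$ is truthful for $c$, or that $c=c_L$ and $f$ is truthful for all of $\mathcal C_L$. For every $\eta\in(0,1)$, there is a random vector $W\in\mathbb R^N$ with $\sum_jW_j=1$ and $N\,\mathbb E\|W\|^2\le\rho$ such that
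$$\sum_{j=1}^N\mathbb E\Big[c\big(W_j-\eta(1-W_j)\big)-c(W_j)\Big]\ge-\eta^2. \tag{5}$$

*Proof of Theorem 1(a).* Put $w_i=\sqrt{h_i}$ and $e=y-f(y)$. Column $i$ of $H$ has norm $w_i$. Comparing $f(y)$ with the feasible point $Hy$ gives
$$\|He\|\le\sum_iw_i|e_i|\le\sum_iw_i|r_i|\le\sqrt k\,\|r\|.$$
Since $(I-H)e=r$, we obtain $\|e\|^2=\|He\|^2+\|r\|^2\le(k+1)\|r\|^2$.

Group strategyproofness of weighted LAD is due to Dekel et al. (2010) and Chen et al. (2018). We include a proof for our tie-breaking rule, valid for any fixed weights $w_i\ge0$.

Let $y'$ differ from $y$ only on a coalition $C$. Put $v=f(y)$ and $\delta=f(y')-v$, and suppose that every member of $C$ weakly gains. For $i\in C$, either $\delta_i=0$ or $\delta_i(y_i-v_i)>0$. We show that $\delta=0$.

Let $\varphi(t)$ and $\psi(t)$ be the weighted objectives at $v+t\delta$ for the labels $y$ and $y'$. They share a convex part $A(t)$, contributed by the agents outside $C$. Optimality of $v$ gives
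$$\varphi'(0+)=A'(0+)-\sum_{i\in C}w_i|\delta_i|\ge0.$$
Every right derivative of $\psi$ on $[0,1)$ is at least this same quantity. Since $t=1$ minimizes $\psi$, the function $\psi$ is constant on $[0,1]$ and $\varphi'(0+)=0$. By piecewise linearity, $\varphi$ is constant on some interval $[0,t_0]$ with $0<t_0\le1$.

If $\delta\ne0$, tie-breaking at $y'$ gives $\|v+\delta\|<\|v\|$. Convexity then gives $\|v+t_0\delta\|<\|v\|$, which contradicts tie-breaking at $y$. ∎

*Proof of Theorem 1(b).* Assume $\rho<\infty$ and apply Lemma A.1 with $c(t)=t^2$. Because $\sum_jW_j=1$, inequality (5) becomes
$$-2\eta\big(1-\mathbb E\|W\|^2\big)+\eta^2\big(N-2+\mathbb E\|W\|^2\big)\ge-\eta^2.$$
Hence $\rho/N\ge\mathbb E\|W\|^2\ge1-\eta(N+\rho)/2$. Letting $\eta\to0$ gives $\rho\ge N=k+1$. ∎

### A.2 Complete Proof of Theorem 2

We use two more lemmas, also proved in Section A.3.

**Lemma A.2.** In Algorithm 2, conditionally on $|S|=m$:

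1. $\mathbb P(i\in S)=h_im/k$ and $\mathbb E\,b_i(S)=h_i(k-m)/k$;
2. $\mathbb E\|y-f^S(y)\|^2\le\frac{k+1}{k-m+1}\|r\|^2$;
3. $\mathbb Ef^S(y)=Hy$.

**Lemma A.3.** For integers $p,\ell\ge1$ and real $a\ge1$,
$$\frac{a^2}{\ell}\ge\frac{2p-(\ell-a)}{p(p+1)}.$$

*Proof of Theorem 2(a).* Averaging Lemma A.2(1) over $m=k-F$ gives (4). Suppose agent $i$ has cost $c\in\mathcal C_L$ and reports $y_i+t$. The set $S$ does not depend on the report.

If $i\in S$, its cost rises from $0$ to $c(-t)\ge|t|$. If $i\notin S$, its fitted value moves by $b_i(S)t$, so its cost falls by at most $L\,b_i(S)|t|$. By (4), the expected change in cost is at least
$$|t|\big(\mathbb P(i\in S)-L\,\mathbb E\,b_i(S)\big)=0.$$

Unbiasedness follows from Lemma A.2(3). The variable $F$ equals $p-1$ with probability $p-\mu$, and equals $p$ otherwise. Lemma A.2(2) therefore bounds the ratio by
$$(k+1)\Big(\frac{p-\mu}{p}+\frac{\mu-p+1}{p+1}\Big)=\rho(k,L).$$
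Finally, $k+1\le(1+L)(\mu+\frac12)$ and $(\mu+\frac12)(2p-\mu)\le(p+\frac14)^2<p(p+1)$. Thus $\rho(k,L)<1+L$. ∎

*Proof of Theorem 2(b).* Assume $\rho<\infty$ and apply Lemma A.1 with $c=c_L$ and $\eta<1/N$. Define
$$J=\{j:W_j>\eta\},\qquad \ell=|J|,\qquad a=\sum_{j\in J}W_j.$$
Since the shares sum to one, $\ell\ge1$ and $a\ge1-N\eta$.

For $j\in J$, both $W_j$ and $W_j-\eta(1-W_j)$ are positive, so the bracket in (5) equals $-L\eta(1-W_j)$. For $j\notin J$, the argument of $c_L$ moves left by $\eta(1-W_j)>0$, so the bracket is at most $\eta(1-W_j)$.

We have $\sum_{j\in J}(1-W_j)=\ell-a$ and $\sum_j(1-W_j)=k$. Thus (5) implies
$$k-(1+L)\,\mathbb E(\ell-a)\ge-\eta,$$
and so $\mathbb E(\ell-a)\le\mu+\eta$.

By Cauchy–Schwarz, $\|W\|^2\ge a^2/\ell$. Apply Lemma A.3 to $\max(a,1)$. When $a<1$, this replacement changes each side by at most $2N\eta$. Consequently,
$$\frac\rho N\ge\mathbb E\frac{a^2}\ell\ge\frac{2p-\mu-\eta}{p(p+1)}-4N\eta.$$
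Letting $\eta\to0$ gives $\rho\ge\rho(k,L)$. ∎

### A.3 Proofs of Supporting Lemmas

*Proof of Lemma A.1.* For $z\in\mathbb R^N$ with $s(z)=\sum_jz_j>0$, give every member of group $j$ the label $z_j/a_j$. Let $f_{(j)}$ be the fitted value of that group, and define
$$W_j(z)=\frac{z_j-a_jf_{(j)}}{s(z)}.$$
The definition of $V$ gives $\sum_jW_j(z)=1$. The squared error of the fit is $s(z)^2\|W(z)\|^2$, and its minimum over $V$ is $s(z)^2/N$. Therefore
$$\mathbb E\|W(z)\|^2\le\rho/N\quad\text{for every such }z. \tag{6}$$

**Step 1. A group cannot gain by a joint misreport.** Give all members of group $j$ the cost $t\mapsto c(\operatorname{sign}(a_j)t)$. The mechanism is truthful for this cost in both cases of the lemma. The members have the same label and always receive the same fitted value, so their expected costs agree. Starting from a joint misreport, restore their true reports one at a time. Each step weakly lowers their common expected cost. This is the partial group strategyproofness argument of Lu et al. (2010).

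Let $\tau_j(z)$ be obtained by adding $\eta s(z)$ to $z_j$, so that $s(\tau_jz)=(1+\eta)s(z)$. If the truth is $z$ and the report is $\tau_jz$, then $a_j$ times the true residual of group $j$ is
$$(1+\eta)s(z)W_j(\tau_jz)-\eta s(z)=s(z)\big[W_j(\tau_jz)-\eta\big(1-W_j(\tau_jz)\big)\big].$$
Define $g_j(z)=\mathbb E\,c\big(W_j(z)-\eta(1-W_j(z))\big)$. Since $c$ is positively homogeneous, of degree one or two, we obtain
$$\mathbb E\,c(W_j(z))\le g_j(\tau_jz). \tag{7}$$
By (6), there is a finite constant $M$ with $0\le g_j(z)\le M$ for all $j$ and $z$.

**Step 2. Average over an almost invariant distribution.** This step is a form of Hunt–Stein averaging. Draw $Z$ by taking $\log s(Z)$ uniform on $[0,T]$ and, independently, $(Z_1,\dots,Z_{N-1})$ uniform on $[0,e^{2T}]^{N-1}$.

In these coordinates, $\tau_j$ shifts $Z_j$ by at most $\eta e^T$ when $j<N$, and then shifts $\log s$ by $\log(1+\eta)$. The laws of $Z$ and $\tau_jZ$ are therefore within total variation distance $e^{-T}+1/T$. Averaging (7) gives
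$$\mathbb E\,c(W_j(Z))\le\mathbb E\,g_j(Z)+M(e^{-T}+1/T).$$
Choose $T$ with $NM(e^{-T}+1/T)\le\eta^2$, put $W=W(Z)$, and sum over $j$. ∎

*Proof of Lemma A.2.* The case $m=0$ is immediate, so let $m\ge1$. As in the analysis of volume sampling (Deshpande et al., 2006), we use that the sum of the $m\times m$ principal minors of a matrix is the $m$-th elementary symmetric polynomial of its eigenvalues.

By (2), the sampling probabilities along any ordering of $S$ multiply to $\det H_{SS}/[k(k-1)\cdots(k-m+1)]$. Hence
$$\mathbb P(S)=\det H_{SS}\Big/\binom km.$$

(1) Write $H=UU^\top$, where $U^\top U=I_k$, and let $u_i^\top$ be row $i$ of $U$. After row and column $i$ are deleted, $H$ has the same nonzero eigenvalues as $I_k-u_iu_i^\top$. The eigenvalues of the latter are $1-h_i$ and $k-1$ ones. Subtracting the two sums of principal minors gives
$$\sum_{B\ni i,\ |B|=t}\det H_{BB}=h_i\binom{k-1}{t-1}.$$
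Taking $t=m$ and dividing by $\binom km$ gives $\mathbb P(i\in S)=h_im/k$. Taking $t=m+1$ and using (2) gives $\mathbb E\,b_i(S)=h_i(k-m)/k$. Here we used that $\det H_{S\cup i,S\cup i}=0$ whenever $\det H_{SS}=0$.

(2) If $H_{SS}$ is invertible, then
$$\det\big((H+rr^\top)_{SS}\big)=\det H_{SS}\,\big(1+r_S^\top H_{SS}^{-1}r_S\big).$$
The remaining principal minors of $H+rr^\top$ are nonnegative. Since $r\perp V$, all its minors of size $m$ sum to $\binom km+\binom k{m-1}\|r\|^2$. It follows that
$$\mathbb E\,r_S^\top H_{SS}^{-1}r_S\le\frac m{k-m+1}\|r\|^2,$$
and (1) gives the claim.

(3) Fix $v\in V$. The matrix $H+rv^\top$ is block triangular with respect to $V\oplus V^\perp$ and has the same eigenvalues as $H$. Comparing their sums of principal minors gives
$$\sum_{|S|=m}v_S^\top\operatorname{adj}(H_{SS})\,r_S=0.$$
Terms with singular $H_{SS}$ vanish, because $v_S$ lies in the range of $H_{SS}$. Thus $\mathbb E\langle v,f^S(y)-Hy\rangle=\mathbb E\,v_S^\top H_{SS}^{-1}r_S=0$. This holds for every $v\in V$, which proves the claim. ∎

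*Proof of Lemma A.3.* We must show that $Q(a)=p(p+1)a^2-\ell a+\ell^2-2p\ell$ is nonnegative. We have $Q(1)=(\ell-p)(\ell-p-1)\ge0$. If $\ell\le2p(p+1)$, then $Q$ is increasing on $[1,\infty)$. Otherwise $\ell>4p$, so $\ell^2-2p\ell\ge\ell^2/2$, while $p(p+1)a^2-\ell a\ge-\ell^2/8$. ∎

## Appendix B. The Gaussian Model

*Proof of Theorem 3.* Rescale so that $\sigma=1$. Let $f$ be universally strategyproof, with worst-case risk $R<\infty$, and put $\Delta=f(y)-\theta\in V$. Expectations include the seed.

**Step 1. Each fitted value is a clipped label.** This fact is known (Moulin, 1980; Chen et al., 2018), and we recall the argument. Fix the seed and $y_{-i}$, and let $O$ be the range of $g(t)=f_i(t,y_{-i})$. For every cost $c$, the point $g(t)$ minimizes $c(t-\cdot)$ over $O$.

If $\inf O<t<\sup O$ and $g(t)\ne t$, a sufficiently asymmetric cost prefers a point of $O$ on the other side of $t$. So $g(t)=t$ on this interval. Outside it, $g(t)$ is the nearest endpoint of $O$. Thus $f_i(y)$ is $y_i$ clipped to an interval, possibly unbounded, that does not depend on $y_i$.

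Let $B$ be the set of agents whose labels lie in the interiors of their intervals. Then $f_B(y)=y_B$. For any fixed $S$ with $H_{SS}$ singular, $\{v_S:v\in V\}$ is a proper subspace, and it contains $y_S$ with probability zero. Hence $H_{BB}$ is almost surely invertible, which gives $|B|\le k$ and
$$\sum_{i\in B}|\varepsilon_i|=\|\Delta_B\|_1\le\sqrt k\,\|\Delta_B\|\le\sqrt{k\kappa}\,\|\Delta\|. \tag{8}$$

**Step 2. Integrate by parts.** Let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail, and let $M=\bar\Phi/\phi$. For a Lipschitz function $g$,
$$\mathbb E[g(\varepsilon_i)\varepsilon_i]=\mathbb E\,g'(\varepsilon_i),\qquad \mathbb E[g(\varepsilon_i)\operatorname{sign}\varepsilon_i]=\mathbb E[g'(\varepsilon_i)M(|\varepsilon_i|)].$$
For $t\ge0$ we have $M'(t)=tM(t)-1\ge-1$, so $M(t)\ge\sqrt{\pi/2}-t$.

By Step 1, $\partial\Delta_i/\partial\varepsilon_i=\mathbf 1\{i\in B\}$ almost everywhere. Apply both identities conditionally on $y_{-i}$ and the seed, sum over $i$, and use (8):
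$$\mathbb E\langle\Delta,\operatorname{sign}\varepsilon\rangle\ge\sqrt{\pi/2}\;\mathbb E\langle\Delta,\varepsilon\rangle-\sqrt{k\kappa R}.$$
The left side is at most $\sqrt{kR}$, because $\Delta\in V$ and $\mathbb E\|H\operatorname{sign}\varepsilon\|^2=k$. Therefore, for every $\theta$,
$$\sqrt{\pi/2}\;\mathbb E\langle\Delta,\varepsilon\rangle\le(1+\sqrt\kappa)\sqrt{kR}. \tag{9}$$

**Step 3. Average over $\theta$.** Draw $\theta\sim N(0,\tau^2H)$ independently. The centered Gaussian vector $\xi=H\varepsilon-\theta/\tau^2$ is uncorrelated with $y$, and hence independent of it. Thus $\mathbb E\langle\Delta,\xi\rangle=-\mathbb E\langle\theta,\xi\rangle=k$, and
$$\mathbb E\langle\Delta,\varepsilon\rangle=k+\mathbb E\langle\Delta,\theta\rangle/\tau^2\ge k-\sqrt{kR}/\tau.$$
Substituting into (9) and letting $\tau\to\infty$ proves the lower bound.

**Step 4. LAD attains the limit.** Put $h=\max_ih_i=O(n^{-\gamma})$, so that $\kappa\to0$. LAD with minimum-norm tie-breaking is strategyproof by Section A.1. For any sequence of means $\theta$, its error $\Delta$ minimizes
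$$G(v)=\sum_i\big(|\varepsilon_i-v_i|-|\varepsilon_i|\big)\quad\text{over }v\in V.$$

We use Theorem 1 of Pollard (1991). It states that if $k$ is fixed, $h\to0$, and the errors are i.i.d. with median zero and a density $\phi$ that is continuous and positive near zero, then $2\phi(0)\Delta$ converges in law to $N(0,I_k)$ in orthonormal coordinates of $V$. Hence $\|\Delta\|^2$ converges in law to $\frac\pi2\chi^2_k$. To conclude that the risk converges, it suffices to bound $\mathbb E\|\Delta\|^4$.

Let $Z_t$ be the supremum of $|G(v)-\mathbb EG(v)|$ over $v\in V$ with $\|v\|\le t$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $q\ge1$ and independent random signs $\zeta$,
$$\mathbb EZ_t^q\le(4t)^q\,\mathbb E\|H\zeta\|^q\le C_{q,k}\,t^q.$$

Suppose $\|\Delta\|\ge t$, where $t\le h^{-1/2}$. By convexity, some $v\in V$ with $\|v\|=t$ has $G(v)\le0$. Its coordinates satisfy $|v_i|\le1$. The function $u\mapsto\mathbb E|\varepsilon_i-u|$ has zero derivative at $0$ and second derivative $2\phi(u)$, so $\mathbb EG(v)\ge\phi(1)t^2$. Thus $Z_t\ge\phi(1)t^2$, and Markov's inequality gives
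$$\mathbb P(\|\Delta\|\ge t)\le C'_{q,k}\,t^{-q}\qquad\text{for }0<t\le h^{-1/2}.$$

Also, $\|\Delta\|\le\|\Delta\|_1\le2\|\varepsilon\|_1$ always. Integrating the tail up to $h^{-1/2}$ and using Cauchy–Schwarz beyond it yields, for $q\ge5$,
$$\mathbb E\|\Delta\|^4=O(1+n^4h^{q/4}).$$
This is bounded when $q\ge\max(5,16/\gamma)$. The sequence of means was arbitrary, so the worst-case risk of LAD tends to $\frac\pi2k$. ∎
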